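# A Universal Second-Order Game for Rationalizability with Belief-Dependent Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *language-based games* [5], utility depends on whatever a chosen language can say about strategies and beliefs. We study rationalizability when utilities are finite expressions in a numerical language of expectations and losses. For each finite game form with at least two players, we construct one such game, involving only second-order beliefs, that simulates every game with bounded Borel utilities on infinite belief hierarchies. The construction adds finitely many cheap-talk messages and an exit option. A first-order probability selects the game being simulated, and its rationalizable hierarchies are reproduced exactly. With the same additions, the continuous fragment of the language generates precisely the recursively axiomatizable, belief-closed sets of hierarchies.

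We also characterize, up to affine projection, the sets of rationalizable conjectures in two-player games of guilt with a stochastic reference point and rational payoffs. Rationalizability is undecidable in these games. It is decidable in finitely specified games with coarse beliefs and rational parameters.

## 1. INTRODUCTION

A finite classical game is given by a table, and its rationalizable strategies are found by deleting rows and columns. Matters are less clear when preferences depend on beliefs. *Psychological games* [7; 3] define utility on infinite hierarchies of beliefs, while *reference-dependent preferences* [13] compare an outcome with a distribution of anticipated outcomes.

Bjorndahl, Halpern, and Pass [5] unify these theories by making the *language* of preferences a parameter of the game. Two features of a language stand out in their account. One is depth: their "deeply surprising proposal" involves beliefs of every order and has no rationalizable strategy. The other is precision: they argue, through examples, that a few coarse categories of belief can often stand in for numerical probabilities. This raises the question of how much expressive power each feature contributes.

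*Example 1. A considerate partner.* Alice and Bob play a finite game for money. Each likes money but dislikes disappointing the other. To complete the model we must say what Bob compares his earnings with, and likewise for Alice. He might use the lowest amount he considered possible, as in the pay raise example of [5]. He might use the amount he expected on average, as in [2]. Or he might compare his earnings with each amount he considered possible, and average the shortfalls, as in [13; 11].

These look like minor variants of one model. However, under the first two there is an algorithm that finds the rationalizable strategies from the table of monetary payoffs. Under the third there is none. □

The example reflects a general fact: shallow numerical beliefs can do the work of arbitrarily deep ones. We call a game *finitely presented* if its utilities are finite expressions built from arithmetic, expectations, expected losses, and threshold tests. Our simulations keep the players of a finite game form, but let them attach one of finitely many messages to their strategy, or exit. We prove three main results.

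First, each game form has a *universal game* (Theorem 1). It is finitely presented, and expected utility in it depends only on second-order beliefs. Take any game $G$ on the original form with bounded Borel utilities. There is a number $\theta$ such that the rationalizable types who do not exit and who assign probability $\theta$ to a designated event have, once messages are ignored, exactly the strategies and hierarchies that are rationalizable in $G$. The game $G$ need not be continuous, computable, or of finite depth.

Second, we determine what can be obtained without threshold tests and without the parameter $\theta$ (Theorem 2). The sets of hierarchies that arise are exactly those that are belief-closed and recursively axiomatizable. Again second-order beliefs suffice. First-order beliefs do not, and the loss operator cannot be omitted.

Third, much of this complexity is already present in the last model of Example 1. Its sets of rationalizable conjectures project onto exactly the compact convex sets defined by recursively enumerable lists of rational linear inequalities (Theorem 3). Since finitely specified coarse games are decidable, no algorithm can replace these games by coarse ones with the same rationalizable strategies.

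The closest earlier work concerns common belief of rationality in psychological games. Jagau and Perea [9] give an existence condition, together with elimination procedures that operate on beliefs as well as strategies. Mourmans [17] asks when eliminating strategies alone is enough, and Battigalli, Corrao, and Sanna [1] treat dynamic games. Our third result shows that no such procedure can be made into an algorithm that always halts, even for utilities linear in the opponent's conjecture. The computation of psychological equilibria is studied in [14], and the descriptive complexity of rationalizability with infinite strategy sets in [21].

Theorem 2 is modeled on results of Kleene [12] and Higman [8], in which auxiliary symbols turn recursive presentations into finite ones. Our proofs use the Diophantine representation of recursively enumerable sets [15]. This was applied to games with infinitely many strategies by Prasad [18], and the device of evaluating polynomials by iterating linear maps is familiar from matrix problems [4].

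Section 2 sets up the framework, and Section 3 gives examples. Section 4 proves the two simulation theorems. Section 5 treats guilt and decidability.

## 2. FOUNDATIONS

### 2.1 Game forms and beliefs

Throughout, a **game form** $\Gamma=(N,(\Sigma_i)_{i\in N})$ has $n\ge2$ players and finite, nonempty strategy sets. A **structure** consists of standard Borel spaces $T_i$ of *types*, with Borel maps $T_i\to\Sigma_i$ and $T_i\to\Delta(T_{-i})$. Each type has a *conjecture* (the law of the others' strategies), a *second-order belief* (the joint law of their strategies and conjectures), and so on.

By [16; 6], these hierarchies form compact metrizable spaces $H_i$. Setting $X_i:=\Sigma_i\times H_i$, there are canonical homeomorphisms
$$\beta_i:H_i\to\Delta(X_{-i}).$$
We call elements of $X_i$ **points** and elements of $X:=\prod_iX_i$ **states**. In any structure, the map from types to points is Borel and preserves beliefs.

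A **Borel game** $G$ assigns each player a bounded Borel function $u_i:X\to\mathbb R$. Set
$$EU_i(\sigma_i,h_i):=\int u_i((\sigma_i,h_i),x_{-i})\,d\beta_i(h_i).$$
The point $(\sigma_i,h_i)$ is **rational** if $\sigma_i$ maximizes $EU_i(\cdot,h_i)$. As in [5], a deviation leaves the other players' beliefs unchanged. The rational points form a Borel set $RAT_i$.

A family $P=(P_i)$ of Borel sets $P_i\subseteq X_i$ is **belief-closed** if every point of $P_i$ assigns probability one to $P_{-i}$. For any Borel family, put
$$P^0:=P,\qquad P_i^{l+1}:=\{(\sigma_i,h_i)\in P_i^l:\beta_i(h_i)(P^l_{-i})=1\},\qquad P_i^\infty:=\bigcap_lP_i^l.$$
Then $P^\infty$ is the largest belief-closed subfamily of $P$, and it is closed if $P$ is. By induction, if all types of a structure have their points in $P$, then they have their points in $P^\infty$.

The **rationalizable points** are those in $R(G):=RAT^\infty$. A strategy is rationalizable if it occurs in such a point.

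### 2.2 Syntax and semantics

**Terms** denote functions on $X$. They are built from rational constants and the indicators $play_i(\sigma_i)$ using sums, products, maxima, and the following operations:
$$\begin{aligned}
(E_it)(x)&:=\int t(x_i,x'_{-i})\,d\beta_i(h_i)(x'_{-i}),\\
(L_it)(x)&:=\int\max\{0,\ t(x_i,x'_{-i})-t(x)\}\,d\beta_i(h_i)(x'_{-i}),\\
[t>0](x)&:=1\text{ if }t(x)>0,\text{ and }0\text{ otherwise}.
\end{aligned}$$
Thus $E_it$ is player $i$'s expectation of $t$, and $L_it$ is his *loss* in the sense of [13]. We call the third operation a **test**.

A game is **finitely presented** if each utility is a term, and **test-free** if in addition no tests occur. It is **first-order** (respectively, **second-order**) if each $EU_i$ depends on $h_i$ only through the conjecture (respectively, the second-order belief).

For rational $r$, define $B_i^r\varphi:=1-[r-E_i\varphi>0]$. A *coarse formula* is built from the $play_i(\sigma_i)$ using Boolean connectives and these operators. A game is **coarse** if its utilities are finite rational linear combinations of coarse formulas.

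We read the operator $B_i$ of [5] as $B_i^1$. (It is defined there using supports; the two readings agree on countable discrete structures.) With this reading, the finitely specified $\mathcal L_B(\Phi_\Gamma)$-games with rational payoffs are coarse. More generally, take any countable language whose formulas denote Borel subsets of $X$. Bounded Borel utilities on its situations define a Borel game.

### 2.3 Moments and axioms

The **$i$-moments** are the terms $play_i(\sigma_i)$, of depth zero, and the terms $E_i(t_1\cdots t_m)$, where each $t_l$ is a moment of a player other than $i$. The latter has depth one more than its deepest factor. Listing the $i$-moments effectively gives a map
$$e_i:X_i\to[0,1]^{\mathbb N}.$$

A family $P$ is **recursively axiomatizable** if each $P_i$ is defined by a recursively enumerable (r.e.) list of inequalities $t\ge0$, where $t$ is a rational polynomial in the $i$-moments. A function on $X$ is **computable** if an algorithm produces rational polynomials in the moments that approximate it uniformly to any requested accuracy.

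LEMMA 1.

*(a) Each $e_i$ is a homeomorphism onto its image.*

*(b) Computable functions are effectively closed under sums, products, maxima, $E_i$, $L_i$, and fixing a player's strategy. In particular, test-free terms are computable and continuous.*

*(c) Suppose each $P_i$ is the zero set of a computable function $r_i\ge0$ on $X_i$. Given programs for the $r_j$ and for a computable $t$ on $X_i$, the assertion "$t>0$ on $P_i^\infty$" is semidecidable.*

PROOF. (a) Moments are continuous, by induction. A measure on a countable product of unit intervals is determined by the integrals of monomials. Hence, again by induction, the moments of depth at most $l$ determine the strategy and the first $l$ orders of belief. So $e_i$ is a continuous injection on a compact space.

(b) Polynomials in the moments are closed under $E_i$, since $i$-moments can be taken outside the integral. Fixing $i$'s strategy substitutes constants for his moments of depth zero. Maxima are effectively approximable by polynomials on bounded sets. Finally, if $\sum c_{lm}a^lb^m$ approximates $\max\{0,a-b\}$ on the range of $t$, then $\sum c_{lm}E_i(t^l)\,t^m$ approximates $L_it$.

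(c) We first show, by induction on depth, that the range of a finite tuple of $i$-moments is a semialgebraic set that can be computed. The strategy indicators vary independently of the other moments. Since $\beta_i$ is onto, the other moments range over the convex hull of the range of their integrands. This last range is a polynomial image of a product of ranges of smaller depth. Carathéodory's theorem and quantifier elimination [20] complete the induction.

Consequently we can decide whether a polynomial in the moments exceeds a given rational everywhere. By compactness, we can then semidecide whether a computable function is positive everywhere.

Now put $r_i^0:=r_i$ and $r_i^{l+1}:=r_i^l+\sum_{j\ne i}E_ir_j^l$. The zero set of $r_i^l$ is $P_i^l$. The compact set $\{t\le0\}$ misses $P_i^\infty$ exactly when it misses some $P_i^l$. This happens exactly when $t+m\,r_i^l>0$ everywhere for some $l,m\in\mathbb N$. □

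By (a) and the Stone–Weierstrass theorem, we also have the following.

$(*)$ *Every closed $A\subseteq X_i$ is defined by the inequalities $t\ge0$, where $t$ ranges over the rational polynomials in the $i$-moments that are positive on $A$.*

Thus the family $P^\infty$ in (c) is recursively axiomatizable. This applies to $R(G)$ whenever $G$ has computable utilities: take $r_i$ to be the *regret* $\max_\tau EU_i(\tau,h_i)-EU_i(\sigma_i,h_i)$.

## 3. EXAMPLES

*Example 2. Proposals.* Let $t$ be the indicator that Bob proposes. In the numerical version of the surprise proposal of [5], his utility is
$$t(1-E_At)+(1-t)E_At.$$
This game is test-free and second-order. Replacing $E_A$ by $B_A^1$ gives the coarse version. In the deeply surprising proposal, his utility depends on a countable disjunction of coarse formulas of unbounded depth. That game is Borel, so Theorem 1 will apply to it. □

*Example 3. Guilt.* Fix a rational $\gamma>0$. Two players have rational material payoffs $pay_i(\sigma_i,\sigma_j)$, with the player's own strategy written first. The associated **guilt game** has utilities
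$$u_i:=pay_i-\gamma\,L_j\,pay_j.$$
If $j$ has conjecture $\alpha_j$, then
$$L_j\,pay_j=\sum_{\tau\in\Sigma_i}\alpha_j(\tau)\max\{0,\ pay_j(\sigma_j,\tau)-pay_j(\sigma_j,\sigma_i)\}.$$
This is the third model of Example 1. It is test-free and second-order, and $u_i$ is linear in $\alpha_j$. The second model of Example 1 is the **mean-guilt game**, with
$$u_i:=pay_i-\gamma\max\{0,\ E_j\,pay_j-pay_j\}.\qquad\square$$

*Example 4. Pinning down a distribution.* Let $v$ be a term with values in $[0,1]$, and set
$$\mathit{Unif}_i(v):=v^2-v-L_iv+\tfrac13.$$
Let $\Phi$ be the distribution function of $v$ under $i$'s beliefs, and let $v'$ be an independent copy of $v$. Then
$$\int_0^1\Phi(s)^2ds=1-E\max(v,v'),\qquad\int_0^12s\,\Phi(s)\,ds=1-Ev^2,$$
while $E_iL_iv=E\max(v,v')-Ev$. Therefore
$$E_i\,\mathit{Unif}_i(v)=\int_0^1(\Phi(s)-s)^2\,ds.\tag{1}$$
This is the Cramér–von Mises discrepancy. It is nonnegative, and it vanishes exactly when $i$ regards $v$ as uniformly distributed. A single comparison of expected utilities can thus determine an entire distribution. □

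## 4. UNIVERSALITY

### 4.1 Traces

A **cheap-talk extension** of $\Gamma$ has the same players and the strategy sets
$$\Sigma_i^+:=(\Sigma_i\times M)\cup\{\mathsf{exit}\},$$
where $M$ is a finite, nonempty set of messages. In the games we construct, a player's expected utility does not depend on his own message.

Given a Borel game on such an extension, let $Z$ be the largest belief-closed family of rational points that do not exit. If we ignore messages, $Z$ is a structure for $\Gamma$, so we obtain maps $\pi_i:Z_i\to X_i$. The family $(\pi_i(Z_i))_{i\in N}$ is the **trace** of the game.

For a polynomial $t$ in the $i$-moments of $\Gamma$, let $t^+$ be obtained by replacing each $play_j(\sigma_j)$ with $\sum_{m\in M}play_j(\sigma_j,m)$. By induction on depth,
$$t^+(x)=t(\pi_ix)\qquad(x\in Z_i).\tag{2}$$

### 4.2 Certificates

We need to enforce infinitely many conditions with finitely many strategies. The Davis–Putnam–Robinson–Matiyasevich theorem [15] says that every r.e. subset of $\mathbb N^m$ is a coordinate projection of the set of natural-number zeros of an integer polynomial. We use it to collect all the conditions into one polynomial. Below, $\rhd$ stands for either $\ge$ or $>$.

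LEMMA 2. *From an r.e. set $W$ of rational affine functions on $\mathbb R^d$, one can compute an integer polynomial $Q_\xi(\nu)$, affine in $\xi\in\mathbb R^d$, such that for all $\xi\in[0,1]^d$,*
$$(\forall\nu\in\mathbb N^k)\ Q_\xi(\nu)\rhd0\iff(\forall f\in W)\ f(\xi)\rhd0.$$
*The number $k$ and a bound on the degree depend only on $d$.*

PROOF. Clearing denominators, we may assume that the functions in $W$ have integer coefficients. Write
$$f_\nu(\xi):=(\nu_1-\nu_2)+\sum_{l=1}^d(\nu_{2l+1}-\nu_{2l+2})\xi_l.$$
There is an integer polynomial $\Psi$ in $k\ge2d+2$ variables with
$$W=\{f_\nu:\nu\in\mathbb N^k,\ \Psi(\nu)=0\}.$$
To make $k$ and the degree bound independent of $W$, represent a universal r.e. set and substitute an index for $W$. Put
$$Q_\xi(\nu):=f_\nu(\xi)+(1+\nu_1+\dots+\nu_{2d+2})\Psi(\nu)^2.$$
If $\Psi(\nu)=0$, this equals $f_\nu(\xi)$. Otherwise it is at least $1$. □

Identify the real polynomials in $\nu$ that obey the degree bound with their coefficient vectors in $\mathbb R^D$. For $1\le r\le k$, let $S_r$ be the linear map that substitutes $\nu_r+1$ for $\nu_r$. Call $q$ **good** if $q\in[-1,1]^D$ and $q(\nu)\rhd0$ for all $\nu\in\mathbb N^k$. The good polynomials form a Borel set $\mathcal G$ containing the constant $1$.

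Choose a rational $c>0$ such that $cQ_\xi$ and $cS_rq$ lie in $[-1,1]^D$ whenever $\xi\in[0,1]^d$ and $q\in[-1,1]^D$. If $q$ is good, then so is each $cS_rq$.

Common belief of rationality can check goodness. A player checks the sign of $q(0)$ himself, and believes that each shift of $q$ is held by some type of an opponent, who does the same.

### 4.3 The simulation

A subset of a finite or countable product of unit intervals is **effectively closed** if its complement is the union of an r.e. list of basic open sets with rational data. The construction has two modes:

- In the *weak* mode, $Y:=[0,1]$ and $\rhd$ is $\ge$.
- In the *strict* mode, $Y:=[0,1]\setminus\mathbb Q$ and $\rhd$ is $>$.

PROPOSITION 1. *From effectively closed sets $F_i\subseteq[0,1]^2\times[0,1]^{\mathbb N}$, $i\in N$, one can compute a finitely presented second-order game $U$ on a cheap-talk extension of $\Gamma$, test-free in the weak mode, with the following properties. Here $\theta_i$ is the probability that $i$ assigns to a fixed event concerning another player's message.*

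*(a) If $x\in R_i(U)$ does not exit, then $x\in Z_i$, and $x$ is sure that $\theta_j=\theta_i(x)$ for all $j$. Moreover, $(\theta_i(x),y,e_i(\pi_ix))\in F_i$ for some $y\in Y$.*

*(b) Let $P$ be a belief-closed family for $\Gamma$, and let $\theta\in[0,1]$. Suppose there are Borel maps $\hat y_i:P_i\to Y$ with $(\theta,\hat y_i(x),e_i(x))\in F_i$ for all $i$ and $x\in P_i$. Then every $x\in P_i$ is the image under $\pi_i$ of a point of $Z_i$ with $\theta_i=\theta$ and any prescribed message.*

The idea is that each player stores a description of his whole hierarchy in one number $z_i$. Rationality forces this description to agree with his actual beliefs about the numbers $z_j$. By induction, all the descriptions are then correct.

PROOF. *Step 1: codes.* Identify the Cantor set $\mathcal C\subseteq[0,1]$ with the set of infinite binary sequences. Using a computable pairing function, split $z\in\mathcal C$ into infinitely many binary expansions. This gives numbers $z[a]\in[0,1]$, where $a$ ranges over any effectively listed set. Decoding is computable and has a Borel right inverse, which we call *coding*.

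Fix $i$ and $\sigma\in\Sigma_i$. We identify a tuple $z_{-i}\in\mathcal C^{n-1}$ with one binary sequence by interleaving. Let $J_{i,\sigma}$ consist of the tuples
$$\xi=(\theta,y,w,v,z_1,\dots,z_n)\in[0,1]^{n+4}$$
with $w,z_1,\dots,z_n\in\mathcal C$ that satisfy the following four conditions. The entries of $w$ are indexed by finite binary strings, and those of $z_j$ by $j$-moments.

(J1) $w[\emptyset]=1$, and $w[s]=w[s0]+w[s1]$ for every string $s$. Thus $w$ lists the cylinder probabilities of a measure $\mu_w$ on $\mathcal C^{n-1}$.

(J2) For every prefix $s$ of $z_{-i}$, we have $v\in I_w(s):=[b,\,b+w[s]]$. Here $b$ is the sum of $w[s']$ over the lexicographically smaller strings $s'$ of the same length.

(J3) $z_i[play_i(\tau)]$ is $1$ if $\tau=\sigma$ and $0$ otherwise. If each $t_l$ is a $j_l$-moment with $j_l\ne i$, then
$$z_i[E_i(t_1\cdots t_m)]=\int\prod_l z'_{j_l}[t_l]\;d\mu_w(z'_{-i}).$$

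(J4) $(\theta,y,(z_i[t])_t)\in F_i$.

A violation of these conditions can be detected from a sufficiently precise approximation to $\xi$. For (J3), note that under (J1) the integral can be computed to any accuracy from finitely many $w[s]$. So the complement of $J_{i,\sigma}$ in the cube is an r.e. union of rational open balls.

Being outside the ball with center $a$ and radius $\rho$ is expressed by $\|\xi-a\|^2-\rho^2\ge0$. This is affine in the coordinates of $\xi$ and their squares. In the strict mode, replace it by the conditions $\|\xi-a\|^2-\rho^2+1/m>0$ for $m\ge1$, and add $(y-b)^2>0$ for each rational $b$.

Apply Lemma 2 with $d=2(n+4)$, using the same $k$, $D$, and $c$ for all pairs $(i,\sigma)$. After scaling by $c$, we obtain polynomial maps $C_{i,\sigma}:[0,1]^{n+4}\to[-1,1]^D$ with rational coefficients such that
$$C_{i,\sigma}(\xi)\text{ is good}\iff\xi\in J_{i,\sigma}\text{ and }y\in Y.\tag{3}$$

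*Step 2: the game.* Let $i'$ be the player following $i$ in cyclic order. A message consists of a *role* in $\{0,\dots,k\}$ and $5+2D$ bits. A player who exits has no role, and his bits count as $0$.

The probabilities that $i$ assigns to the bits of $i'$ being $1$ define his *registers*. The first five are called $\theta_i,y_i,w_i,v_i,z_i$. The remaining ones, rescaled by $a\mapsto2a-1$, form two polynomials $p_i,q_i\in[-1,1]^D$. Every register is a term that depends only on $i$'s conjecture. Let $role_r$ be the indicator that $i'$ has role $r$, and put
$$\xi_i:=(\theta_i,y_i,w_i,v_{i'},z_1,\dots,z_n).$$

Player $i$ receives $0$ if he exits. If he plays $(\sigma,m)$, he receives $-(A_1+\dots+A_6)$, where
$$\begin{aligned}
A_1&:=\textstyle\sum_{j\ne i}\big(play_j(\mathsf{exit})+(\theta_j-\theta_i)^2\big),\\
A_2&:=\|p_{i'}-C_{i,\sigma}(\xi_i)\|^2,\\
A_3&:=role_0\,\|q_{i'}-p_i\|^2+\textstyle\sum_{r=1}^krole_r\,\|q_{i'}-cS_rq_i\|^2,\\
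A_4&:=\textstyle\sum_{r=0}^k\big(E_i\,role_r-\frac1{k+1}\big)^2,\\
A_5&:=\begin{cases}\max\{0,-q_i(0)\}&\text{in the weak mode},\\1-[q_i(0)>0]&\text{in the strict mode},\end{cases}\\
A_6&:=\mathit{Unif}_i(v_{i'}).
\end{aligned}$$
These quantities involve only strategies, conjectures, and $i$'s distribution of $v_{i'}$. Hence $U$ is second-order.

The first five are nonnegative, and the sixth has nonnegative expectation by (1). So a point that does not exit is rational if and only if, under its beliefs,
$$A_1=\dots=A_5=0\text{ almost surely, and }v_{i'}\text{ is uniform}.\tag{4}$$

*Step 3: proof of (a).* By (4) and $A_1$, the rationalizable points that do not exit form a belief-closed family. This family is therefore $Z$. The claim about $\theta_j$ also follows from $A_1$.

We show that $q_i(x)(\nu)\rhd0$ for all $i$ and $x\in Z_i$, by induction on $\nu_1+\dots+\nu_k$. For $\nu=0$, use $A_5$. By $A_4$, every role has positive probability at $x$. So by $A_3$, for each $r\ge1$ there is some $x'\in Z_{i'}$ with
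$$q_{i'}(x')=cS_rq_i(x).$$
The claim for $x'$ at $\nu$ gives the claim for $x$ with $\nu_r$ increased by one. This completes the induction.

Thus $q_i$ is good throughout $Z_i$, for every $i$. Using role $0$, so is $p_i$. Now fix $x\in Z_i$, with strategy $(\sigma,m)$. By $A_2$ and (3), we have $y_i(x)\in Y$, and $\xi_i\in J_{i,\sigma}$ almost surely.

By (J2) and the uniformity of $v_{i'}$, the probability that $z_{-i}$ begins with $s$ is at most the length of $I_{w_i}(s)$, which is $w_i[s]$. Both sides sum to one over the strings of a given length, so equality holds. In other words, the law of $z_{-i}$ under the beliefs of $x$ is $\mu_{w_i(x)}$.

It follows from (J3), by induction on depth for all players at once, that $z_i(x)[t]=t^+(x)$ for every $i$-moment $t$ and every $x\in Z_i$. Together with (2) and (J4), this proves (a).

*Step 4: proof of (b).* For $x=(\sigma,h)\in P_i$, let $\hat z_i(x)$ be the code of $e_i(x)$. Let $\mu^x$ be the law of $(\hat z_j(x_j))_{j\ne i}$ under $\beta_i(h)$, and let $\hat w_i(x)$ be the code of its cylinder probabilities. These maps are Borel.

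We define a structure with
$$T_i:=P_i\times M\times[0,1]\times\mathcal G\times\mathcal G.$$
The type $(x,m,v,p,q)$, with $x=(\sigma,h)$, plays $(\sigma,m)$. Its *intended registers* are
$$\theta,\quad\hat y_i(x),\quad\hat w_i(x),\quad v,\quad\hat z_i(x),\quad p,\quad q.$$

To describe its beliefs, draw the following independently:

- a tuple $x_{-i}$ from $\beta_i(h)$, which lies in $P_{-i}$ almost surely;
- a uniform $\lambda\in[0,1]$;
- a uniform role $r$;
- bits whose means encode the intended registers.

The role and the bits form a message $m'$. Write $x_i:=x$ and $\zeta:=(\hat z_j(x_j))_{j\ne i}$. Using the lexicographic order, set
$$v':=\mu^x\{\zeta':\zeta'<\zeta\}+\lambda\,\mu^x\{\zeta\}.$$
This is the randomized probability integral transform, so $v'$ is uniform [19]. It lies in $I_{\hat w_i(x)}(s)$ for every prefix $s$ of $\zeta$. Hence
$$\xi:=(\theta,\hat y_i(x),\hat w_i(x),v',\hat z_1(x_1),\dots,\hat z_n(x_n))$$
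satisfies (J2). It satisfies (J1) and (J3) by the choice of codes, and (J4) by hypothesis. By (3), $p':=C_{i,\sigma}(\xi)$ is good.

Let $q':=p$ if $r=0$, and $q':=cS_rq$ otherwise. This is also good. Give player $i'$ the type $(x_{i'},m',v',p',q')$. Give every other opponent $j$ the type $(x_j,m_0,0,1,1)$, for a fixed message $m_0$. The resulting law is the belief of $(x,m,v,p,q)$, and it depends on that type in a Borel way.

By the choice of bits, every type's registers are its intended registers. Therefore (4) holds at every type. All types are rational and none exits, so their points lie in $Z$. Finally, induction on depth shows that $t^+$ has value $t(x)$ at $(x,m,v,p,q)$ for every $i$-moment $t$. By (2) and Lemma 1(a), the point of this type is mapped to $x$ by $\pi_i$. □

### 4.4 The universal game

THEOREM 1. *For every game form $\Gamma$ there is a finitely presented second-order game $U$ on a cheap-talk extension of $\Gamma$, with first-order probabilities $\theta_i$ as in Proposition 1, that has the following property. For every Borel game $G$ on $\Gamma$, there is a $\theta\in[0,1]$ such that for all $i$,*
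$$R_i(G)=\{\pi_ix:\ x\in R_i(U),\ x\text{ does not exit, and }\theta_i(x)=\theta\}.$$

PROOF. List the rational basic open subsets of $[0,1]\times[0,1]^{\mathbb N}$ as $O_0,O_1,\dots$. Index the digits of $\theta\in\mathcal C$ by pairs $(i,l)$, and put
$$F_i:=\{(\theta,y,a):\theta\in\mathcal C,\text{ and }(y,a)\notin O_l\text{ whenever digit }(i,l)\text{ of }\theta\text{ is }1\}.$$
These sets are effectively closed. Every $n$-tuple of closed subsets of $[0,1]\times[0,1]^{\mathbb N}$ occurs as their sections at some $\theta$. Let $U$ be the game given by Proposition 1 in the strict mode.

Now let $G$ be a Borel game. Every Borel subset of a Polish space is the image of a closed subset of Baire space under a continuous injection, whose inverse is Borel [10, 13.7 and 15.2]. Since $Y$ is homeomorphic to Baire space, there are continuous bijections $f_i:Y_i\to RAT_i$ with Borel inverses, where $Y_i$ is closed in $Y$.

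The graph of $e_i\circ f_i$ is closed in $Y\times[0,1]^{\mathbb N}$. Choose $\theta$ so that, for each $i$, the section of $F_i$ is the closure of this graph in $[0,1]\times[0,1]^{\mathbb N}$. Then for $y\in Y$ and $x\in X_i$,
$$(\theta,y,e_i(x))\in F_i\iff y\in Y_i\text{ and }f_i(y)=x.$$

By Proposition 1(a), the rationalizable points of $U$ that do not exit and have $\theta_i=\theta$ form a structure. Their images are all rational in $G$, and hence lie in $R(G)$. For the other inclusion, apply Proposition 1(b) with $P=R(G)$ and $\hat y_i=f_i^{-1}$. □

The game $U$ uses only one test per player, namely the one in $A_5$. Without tests, we can say exactly which traces occur.

THEOREM 2. *For a family $P$ of sets of points of $\Gamma$, the following are equivalent:*

*(i) $P$ is the trace of a test-free game on a cheap-talk extension of $\Gamma$;*

*(ii) $P$ is the trace of a test-free second-order game on a cheap-talk extension of $\Gamma$;*

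*(iii) $P$ is recursively axiomatizable and belief-closed.*

PROOF. Assume (iii). Let $F_i$ consist of all $(\theta,y,a)$ such that $a$ satisfies the axioms for $P_i$. This set is effectively closed. Apply Proposition 1 in the weak mode. The trace is contained in $P$ by (a). It contains $P$ by (b), with $\theta=0$ and $\hat y_i=0$. This proves (ii), which clearly implies (i).

Assume (i). The family $Z$ has the form considered in Lemma 1(c), with $r_i$ equal to the regret plus $play_i(\mathsf{exit})$. In particular, $Z_i$ is compact. By (2) and Lemma 1(a), $\pi_i$ is continuous, so $P_i$ is compact. Since $\pi$ preserves beliefs, $P$ is belief-closed.

A rational polynomial $t$ in the $i$-moments is positive on $P_i$ exactly when $t^+$ is positive on $Z_i$. By Lemma 1(c), these polynomials form an r.e. set. By $(*)$, they axiomatize $P_i$. □

In particular, for any game with computable utilities, however deep their dependence on beliefs, $R(G)$ is the trace of a test-free second-order game. Reference dependence is essential to Theorem 2.

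PROPOSITION 2. *Theorem 2 fails if the operators $L_i$ are removed from the language.*

PROOF. Consider a finitely presented game without these operators, and let $(\sigma,h)\in Z_i$. There are finitely many functions $x_{-i}\mapsto t((\tau,h),x_{-i})$, with $\tau\in\Sigma_i^+$ and $t$ a subterm of $u_i$. Their vector of integrals lies in the convex hull of their joint range on $Z_{-i}$. So some finitely supported measure $\beta_i(h')$ on $Z_{-i}$ gives them the same integrals.

By induction on subterms, replacing $h$ with $h'$ changes none of these functions. Hence $(\sigma,h')$ is rational, and so belongs to $Z_i$. Every nonempty trace therefore contains a point whose belief has finite support.

Now take two players with two strategies each. Let $P_i$ consist of the points that regard the opponent's conjecture as uniformly distributed on $[0,1]$. Then $P^\infty$ is nonempty and belief-closed. It is recursively axiomatizable by (1), Lemma 1(c), and $(*)$. None of its points has a finitely supported belief. □

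## 5. DECIDABILITY

### 5.1 Guilt

The utilities of Section 4 were designed for the simulation. We now fix the form of the preferences, as in Example 3, and design only the material payoffs. For a strategy $\sigma$ of player $i$, let $\mathit{Conj}(\sigma)$ be the set of conjectures of the rationalizable points that play $\sigma$.

THEOREM 3. *Fix a rational $\gamma>0$. For $K\subseteq[0,1]^d$, the following are equivalent:*

*(i) $K$ is the image of $\mathit{Conj}(\sigma)$ under a rational affine map, for some strategy $\sigma$ in some guilt game;*

*(ii) $K=\{\xi\in[0,1]^d:f(\xi)\ge0\text{ for all }f\in W\}$, for some r.e. set $W$ of rational affine functions.*

*The game can be computed from an index for $W$. It can be taken to be symmetric, on a game form that depends only on $d$.*

PROOF. Assume (i). The set $\mathit{Conj}(\sigma)$ is compact because $R(G)$ is. It is also convex. Indeed, $u_i$ does not depend on $h_i$, so if two beliefs are concentrated on $R_j(G)$ and make $\sigma$ optimal, the same is true of their mixtures. Thus $K$ is compact and convex, and is defined by the inequalities $f\ge0$ for the rational affine $f$ that are positive on it. These form an r.e. set by Lemma 1(c).

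Assume (ii), and take $Q$, $k$, $D$, $S_r$, and $c$ from Section 4.2, with $\rhd$ equal to $\ge$.

*Step 1: registers.* Put $\ell:=2D+d$. Each player has *active* strategies $a_0,\dots,a_k$ and *markers* $b_0,\dots,b_{\ell-1}$. Call these strategies *ordinary*, and assign them the levels $lev(a_r):=\ell$ and $lev(b_s):=s$. For a conjecture $\alpha$ on ordinary strategies, put
$$g_s(\alpha):=\sum_\tau\alpha(\tau)\max\{0,\ lev(\tau)-s\}.$$
We have $g_\ell=0$ and $g_s-g_{s+1}=\alpha(lev>s)$. So $g=(g_0,\dots,g_{\ell-1})$ maps the distributions of levels affinely and bijectively onto a full-dimensional simplex in $\mathbb R^\ell$.

Let $g^\circ$ be the image of the uniform distribution. Choose a rational $\eta>0$ such that every point of $g^\circ+\eta[-1,1]^\ell$ comes from a distribution that gives level $\ell$ mass at least $1/(2\ell+2)$. Define affine functions of $\alpha$ by
$$(q,\bar q,\xi):=(g(\alpha)-g^\circ)/\eta\ \in\ \mathbb R^D\times\mathbb R^D\times\mathbb R^d.$$
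With $\rho:=1/((2\ell+2)(k+1))$, set
$$C_0(\alpha):=\rho\,cQ_{\xi(\alpha)},\qquad C_r(\alpha):=\rho\,cS_rq(\alpha)\quad(1\le r\le k).$$
These are also affine in $\alpha$.

We wish to impose the following conditions on an active player with conjecture $\alpha$. Here $\alpha'$ is the opponent's conjecture, $1_r$ indicates that the opponent plays $a_r$, and vector inequalities are read coordinatewise.

(G1) $\bar q(\alpha)=-q(\alpha)$, $\ \xi(\alpha)\in[0,1]^d$, and $q(\alpha)(0)\ge0$.

(G2) For each $r$, $\ E[1_r\,q(\alpha')]\ge C_r(\alpha)$ and $E[1_r\,\bar q(\alpha')]\ge-C_r(\alpha)$.

An affine function of a probability vector can be written as a linear one. So (G1) is a finite list of inequalities $\sum_\tau\alpha(\tau)f(\tau)\le0$, with $f$ rational. Since $E[1_r]=\alpha(a_r)$, each scalar inequality in (G2) can be written as
$$\sum_\tau\alpha(\tau)f(\tau)\le\gamma\,E[1_r\,g_s(\alpha')]$$
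for some $s$ and some rational $f$. We call $(r,s)$ the *target* of this inequality.

*Step 2: payoffs.* For each of these inequalities, add a strategy $o$, called an *objection*, with that inequality's function $f_o$ and its target, if it has one. Add an objection $o^*$ with $f_{o^*}=0$ and no target, and a strategy $\mathsf{idle}$. Both players have the material payoffs in Table 1, where $\Lambda$ exceeds every other entry.

| own strategy | against ordinary $\tau$ | against an objection | against $\mathsf{idle}$ |
|---|---|---|---|
| $a_r$ | $lev(\tau)$ | $s$ if its target is $(r,s)$; otherwise $\ell$ | $-1$ |
| marker or $\mathsf{idle}$ | $0$ | $0$ | $0$ |
| objection $o$ | $lev(\tau)+f_o(\tau)$ | $\Lambda$ | $0$ |

**Table 1: Material payoffs.**

Every row attains its maximum against $o^*$, so playing $o^*$ never causes guilt. Its material payoff equals that of an active strategy against ordinary strategies, and is strictly greater against all others. Hence a rational active player is sure that the opponent's strategy is ordinary.

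Call a point *regular* if it is sure that the opponent's strategy is ordinary, and that an active opponent's conjecture is concentrated on ordinary strategies. Every rationalizable active point is regular. At a regular point:

- every active strategy causes no guilt and yields $E[lev]\ge0$;
- markers and $\mathsf{idle}$ yield at most $0$;
- an objection $o$ yields $E[lev]+\sum_\tau\alpha(\tau)f_o(\tau)$, less $\gamma E[1_r\,g_s(\alpha')]$ if it has target $(r,s)$.

So at a regular point, an active strategy is optimal exactly when (G1) and (G2) hold.

*Step 3: every rationalizable value of $\xi$ lies in $K$.* At a rationalizable active point, active opponents almost surely satisfy (G1). Thus (G2) gives
$$E[1_r\,q(\alpha')]=C_r(\alpha)\qquad(0\le r\le k).\tag{5}$$
We claim that $q(\alpha)(\nu)\ge0$ at all such points. For $\nu=0$ this is part of (G1). If it holds for $\nu$, then evaluating (5) at $\nu$, for $r\ge1$, proves it with $\nu_r$ increased by one. Taking $r=0$ in (5) now shows that $Q_{\xi(\alpha)}\ge0$ on $\mathbb N^k$. By Lemma 2, $\xi(\alpha)\in K$.

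*Step 4: every value in $K$ occurs.* We build a structure. Give each player one type for each marker and one for $\mathsf{idle}$, all sure that the opponent is the idle type. These types are rational, since against $\mathsf{idle}$ there is no guilt and no strategy pays more than $0$.

Add a type $(r,q,\xi)$, playing $a_r$, for every $r$, every good $q$, and every $\xi\in K$. Its conjecture $\alpha$ satisfies
$$g(\alpha)=g^\circ+\eta\,(q,-q,\xi)$$
and divides the mass of level $\ell$ equally among the active strategies. Conditional on a marker, it believes in that marker's type. Conditional on $a_{r'}$, it believes in the type
$$\big(r',\ C_{r'}(\alpha)/\alpha(a_{r'}),\ \xi\big).$$
The middle entry is good, because $\xi\in K$, $q$ is good, and $\alpha(a_{r'})\ge\rho$.

Every active type is regular and satisfies (G1) and (G2), so all types are rational. Together with Step 3, this shows that $\alpha\mapsto\xi(\alpha)$ maps $\mathit{Conj}(a_0)$ onto $K$. The number of strategies depends only on $k$, $D$, and $d$, and hence only on $d$. □

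COROLLARY 1. *Consider the problem of deciding whether a given strategy is rationalizable.*

*(a) For test-free games it is $\Pi^0_1$-complete. For each rational $\gamma>0$, this remains true for symmetric guilt games with integer material payoffs on one fixed game form.*

*(b) For finitely presented second-order games with tests, it is $\Sigma^1_1$-hard.*

PROOF. (a) The strategy $\sigma_i$ fails to be rationalizable exactly when $1-play_i(\sigma_i)>0$ on $R_i(G)$. This is semidecidable by Lemma 1(c).

For hardness, given a Turing machine, let $W=\{-1\}$ if it halts and $W=\emptyset$ otherwise. An index for $W$ is computable from the machine. In the game of Theorem 3, with $d=1$, the strategy $a_0$ is rationalizable exactly when the machine does not halt. Multiplying all material payoffs by a common denominator does not change best responses.

(b) It is $\Sigma^1_1$-complete to decide whether a computable tree on $\mathbb N$ has an infinite branch. Identify infinite sequences with irrationals by continued fractions. Remove from $[0,1]$ the open interval corresponding to each finite sequence outside the tree. What remains is an effectively closed set $A$ whose irrational members are the branches.

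Apply Proposition 1 in the strict mode, with $F_i=[0,1]\times A\times[0,1]^{\mathbb N}$. If there is no branch, then by (a) no strategy other than $\mathsf{exit}$ is rationalizable. If there is a branch, then by (b), with $P_i=X_i$, every such strategy is. □

### 5.2 Decidable cases

PROPOSITION 3. *Rationalizability is decidable in (a) coarse games, (b) mean-guilt games, and (c) finitely presented first-order games.*

PROOF. (a) A *record* for $i$ consists of a strategy, together with a truth value for each pair $(\tau,B_i^r\varphi)$. Here $\tau\in\Sigma_i$, and $B_i^r\varphi$ is a subformula occurring in the utilities. The point $(\sigma_i,h_i)$ has the record consisting of $\sigma_i$ and the values of these formulas at the points $(\tau,h_i)$. A profile of records determines the value of every subformula, even after a change of strategy.

Start with all records. Repeatedly delete any record for which no distribution on the others' remaining records makes its truth values correct and its strategy optimal. Each check is a finite system of weak and strict linear inequalities.

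Records of rationalizable points are never deleted. Conversely, the surviving records, with their witnessing distributions, form a finite structure. By induction on formulas, the recorded values are correct in this structure, so all its types are rational.

(b) Consider a family of compact intervals $I_i(\sigma)$, possibly empty, one for each player and strategy. Call it *self-supporting* if, for every $a\in I_i(\sigma)$, there is a distribution on pairs $(\tau,a')$ with $a'\in I_j(\tau)$ under which $\sigma$ has expected material payoff $a$ and is optimal. Here $a'$ is used as the opponent's reference point.

Only $|\Sigma_i|+1$ expectations are involved, so $|\Sigma_i|+2$ atoms suffice. Being self-supporting is thus a first-order property of the endpoints over the real field.

By the compactness and mixing argument in Theorem 3, the values of $E_i\,pay_i$ at rationalizable points playing $\sigma$ form a compact interval. These intervals are self-supporting. Conversely, a semialgebraic choice of witnesses turns any self-supporting family into a structure whose types $(\sigma,a)$ are all rational. So $\sigma$ is rationalizable exactly when $I_i(\sigma)\ne\emptyset$ in some self-supporting family. This is decidable [20].

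(c) Fix a finite structure with rational probabilities and one type per strategy. Evaluate $EU_i$ at an additional type whose belief about these types is $\alpha$. This expresses $EU_i$, effectively, as a semialgebraic function of the conjecture $\alpha$.

We can therefore iteratively delete the strategies that are optimal for no conjecture on the remaining ones. Rationalizable strategies survive. The survivors, with their witnessing conjectures, form a structure whose types are all rational. □

Running the procedure in (c) with $\mathsf{exit}$ deleted at the outset shows that the conjectures in the trace of a finitely presented first-order game form a semialgebraic set. A recursively axiomatizable, belief-closed family can have a Cantor set of conjectures. So "second-order" cannot be replaced by "first-order" in Theorem 2.

Part (a) and Corollary 1 give a precise form to the suggestion in [5] that coarse beliefs are easier to work with. They also limit it: no algorithm converts every guilt game into a coarse game with the same rationalizable strategies, however many belief levels and orders it is allowed to use. Our constructions rely on exact indifferences, and we leave open whether such a conversion is possible for generic material payoffs.

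## REFERENCES

[1] P. Battigalli, R. Corrao, and F. Sanna. Epistemic game theory without types structures: An application to psychological games. *Games and Economic Behavior*, 120:28–57, 2020.

[2] P. Battigalli and M. Dufwenberg. Guilt in games. *American Economic Review*, 97(2):170–176, 2007.

[3] P. Battigalli and M. Dufwenberg. Dynamic psychological games. *Journal of Economic Theory*, 144:1–35, 2009.

[4] P. Bell, V. Halava, T. Harju, J. Karhumäki, and I. Potapov. Matrix equations and Hilbert's tenth problem. *International Journal of Algebra and Computation*, 18:1231–1241, 2008.

[5] A. Bjorndahl, J. Y. Halpern, and R. Pass. Language-based games. In *Proc. TARK*, 2013. arXiv:1310.6408.

[6] A. Brandenburger and E. Dekel. Hierarchies of beliefs and common knowledge. *Journal of Economic Theory*, 59:189–198, 1993.

[7] J. Geanakoplos, D. Pearce, and E. Stacchetti. Psychological games and sequential rationality. *Games and Economic Behavior*, 1:60–79, 1989.

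[8] G. Higman. Subgroups of finitely presented groups. *Proceedings of the Royal Society A*, 262:455–475, 1961.

[9] S. Jagau and A. Perea. Common belief in rationality in psychological games. *Journal of Mathematical Economics*, 100:102635, 2022.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] K. Khalmetski, A. Ockenfels, and P. Werner. Surprising gifts: Theory and laboratory evidence. *Journal of Economic Theory*, 159:163–208, 2015.

[12] S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the AMS*, 10, 1952.

[13] B. Kőszegi and M. Rabin. A model of reference-dependent preferences. *Quarterly Journal of Economics*, 121:1133–1165, 2006.

[14] M. Kwiatkowska, G. Norman, D. Parker, and G. Santos. Expectation vs. reality: Towards verification of psychological games. arXiv:2411.05599.

[15] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

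[16] J.-F. Mertens and S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory*, 14:1–29, 1985.

[17] N. Mourmans. Reasoning in psychological games: When is iterated elimination of choices enough? EPICENTER Working Paper 20, 2019.

[18] K. Prasad. Computability and randomness of Nash equilibrium in infinite games. *Journal of Mathematical Economics*, 20:429–442, 1991.

[19] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927, 2009.

[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[21] S. Zoble. Determinacy and epistemic game theory. arXiv:2612.41107.
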